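\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title[Nearest neighbors under norms and normalized distances]{The sample complexity of nearest neighbor classification under norms and normalized distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Nearest neighbors, curse of dimensionality, sample complexity, norm, normalized metric, log-concave measure}

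\begin{abstract}
We determine how the sample complexity of the $k$-nearest neighbor rule depends on the dimension $d$ and on the distance function, for Gaussian inputs and Lipschitz class probabilities. At fixed accuracy, known arguments leave a gap between $2^{\Omega(d)}$ and $d^{d/2}2^{O(d)}$. We prove that the Euclidean rule needs $d^{d/4}2^{\Theta(d)}$ examples and that no norm on $\R^d$ does better. We then show that the normalized metric $|x-y|/(|x|+|y|)$ needs only $2^{\Theta(d)}$ examples, which is optimal among all ways of selecting neighbors without the labels. These statements follow from upper and lower bounds on the excess risk that match up to absolute constants for every sample size, every $k$, and every $d\geq3$. Finally, for uniform inputs on the cube, we show that the Euclidean threshold is $d^{d/3}$ and that a normalized metric again removes the superexponential factor.
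\end{abstract}

\maketitle

\section{Introduction}

Nearest neighbor classification \cite{CH} is consistent in every fixed dimension \cite{Stone}, and it is also the standard illustration of the curse of dimensionality. Its main design choice is the distance function. A large literature asks whether a good choice can soften the curse, and compares Minkowski distances, Mahalanobis distances, and rescaled versions of them \cite{AHK,MAG,NZL,Schnitzer}.

Classical rates of convergence do not answer this question. They treat the dimension $d$ as a constant, and all norms then give the same rate. But the sample size $n$ enters these rates through roughly its $d$-th root, so a factor $\sqrt d$ in the error is a factor $d^{d/2}$ in the sample size. The textbook upper bound contains this factor \cite[Chapter 19]{SSBD}, whereas the lower bound for Gaussian or uniform inputs is only exponential \cite{Pestov}. To our knowledge, two questions have remained open even for these two distributions: whether the sample complexity is exponential or superexponential in $d$, and whether the answer depends on the distance.

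In this work we answer both. For Gaussian inputs we find the worst-case excess risk, up to absolute constants, of the best norm and of the best distance of any kind. The best norm is the Euclidean norm, and its sample complexity is superexponential. The best distance is the Euclidean distance divided by the sum of the lengths of the two points, and its sample complexity is exponential.

Section \ref{sec:mot} gives an example and lists the contributions. Section \ref{sec:frame} states the results for Gaussian inputs, and Section \ref{sec:other} treats other distributions. Section \ref{sec:rel} reviews earlier work and Section \ref{sec:concl} concludes.

\section{Motivation and contributions}\label{sec:mot}

\subsection{A motivating example.}
The following calculation is heuristic and is not used in the proofs. Let $X$ be a standard Gaussian query in $\R^d$, let $Y$ be one of its $k$ Euclidean nearest neighbors among $n$ points, and write $s=(k/n)^{1/d}$. Each coordinate of $Y-X$ has size about $s$, so $|Y-X|\approx\sqrt d\,s$. The usual analysis bounds the change of a Lipschitz function by this distance and therefore requires $s\ll d^{-1/2}$.

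That bound is wasteful, since a displacement in a random direction changes a Lipschitz function by only about $s$. However, the direction is not entirely random. More points lie on the side of $X$ that faces the origin, and this pulls $Y$ inward by about $s^2X$. As a result $|Y|\approx|X|-\sqrt d\,s^2/2$. The length $|X|$ itself fluctuates only by a constant. Thus, if the class depends on the length, the neighbors carry the wrong labels until $s\ll d^{-1/4}$.

One might hope to cancel the pull by changing the shape of the ball. We show that no norm does this, and that a normalization does.

\subsection{Contributions.}
For Gaussian inputs and $1$-Lipschitz class probabilities, we prove ($i$)--($iii$) below. All bounds hold up to absolute constants and are capped at $1$.
\begin{quote}
($i$) Every norm has worst-case excess risk at least $k^{-1/2}+s+\sqrt d\,s^2$. This is the main technical result.

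\vspace{2mm}
\noindent($ii$) The Euclidean norm attains this bound. This improves the usual term $\sqrt d\,s$.

\vspace{2mm}
\noindent($iii$) The normalized Euclidean metric has excess risk $k^{-1/2}+s$, and no selection of neighbors does better.

\vspace{2mm}
\noindent($iv$) The upper bound in ($iii$) extends to invertible Lipschitz images of the Gaussian, including the uniform distribution on the cube. There the Euclidean rule succeeds if and only if $k\to\infty$ and $d^{1/3}s\to0$.
\end{quote}

\section{Theoretical Framework}\label{sec:frame}

\subsection{Background}
Throughout, $d\geq3$ and $1\leq k\leq n$. We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure on $\R^d$. Lipschitz constants always refer to $|\cdot|$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Let $X,X_1,\ldots,X_n$ be independent with law $\mu$. Given these points, the labels $Z_j\in\{0,1\}$ are independent with means $\eta(X_j)$. A \emph{selection rule} looks at $X,X_1,\ldots,X_n$ and chooses a set $I$ of $k$ indices. It may depend on $\mu$, $d$, $n$ and $k$, but not on the labels or on $\eta$. The resulting classifier predicts
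\[
\widehat Z=\mathbf 1\Big\{\frac1k\sum_{j\in I}Z_j\geq\frac12\Big\}.
\]
Its \emph{worst-case excess risk} over the Bayes classifier is
\[
\Err=\sup_\eta\;\E\Big[\,|2\eta(X)-1|\;\mathbf 1\big\{\widehat Z\neq\mathbf 1\{\eta(X)\geq\tfrac12\}\big\}\Big],
\]
where the supremum is over all $1$-Lipschitz $\eta:\R^d\to[0,1]$. The $k$-nearest neighbor rule for a distance $\rho$ selects the $k$ smallest values of $\rho(X,X_j)$. We state all results in terms of
\[
s=(k/n)^{1/d}.
\]
The proofs are collected in the Appendix.

\subsection{Arbitrary distances}
We begin with a baseline that applies to every distance, whether or not it is a metric.

\begin{thm}\label{thm:all}
Suppose that $\mu$ has a density bounded by $1$. Then every selection rule satisfies
\[
\Err\geq c\,(k^{-1/2}+s).
\]
\end{thm}

The hypothesis covers both $\gamma$ and the uniform distribution on $[0,1]^d$.

\subsection{Unnormalized distances}
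We next consider distances of the form $\rho(x,y)=\|x-y\|$.

\begin{thm}\label{thm:norm}
Let $\mu=\gamma$. For every norm $\|\cdot\|$ on $\R^d$, the $k$-nearest neighbor rule satisfies
\[
\Err\geq c\,\min\big\{1,\;k^{-1/2}+s+\sqrt d\,s^2\big\}.
\]
\end{thm}

The constant does not depend on the norm, and the norm may be tuned to $d$, $n$ and $k$. All Minkowski distances of order $1\leq p\leq\infty$ and all Mahalanobis distances are special cases.

\begin{thm}\label{thm:euc}
Let $\mu=\gamma$. For the Euclidean norm, the $k$-nearest neighbor rule satisfies
\[
\Err\leq C\,\big(k^{-1/2}+s+\sqrt d\,s^2\big).
\]
\end{thm}

\subsection{Normalized distances}
We define
\[
\rho_N(x,y)=\frac{|x-y|}{|x|+|y|},
\]
with $\rho_N(0,0)=0$. This function is known to be a metric \cite{KM}. Once the lengths of the sample points are stored, it costs one addition and one division more than the Euclidean distance.

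\begin{thm}\label{thm:nor}
Let $\mu=\gamma$. For the metric $\rho_N$, the $k$-nearest neighbor rule satisfies
\[
\Err\leq C\,(k^{-1/2}+s).
\]
\end{thm}

Taking $k=\lceil n^{2/(d+2)}\rceil$ gives $\Err\leq Cn^{-1/(d+2)}$. This is the classical Lipschitz rate, now with a constant that does not depend on the dimension.

\subsection{Sample complexity}
Let $n(\varepsilon)$ be the smallest $n$ for which some $k$ gives $\Err\leq\varepsilon$. Solving the four bounds above for $k$ and $s$ gives the following.

\begin{cor}
Let $\mu=\gamma$ and let $\varepsilon$ be smaller than an absolute constant. Every norm has
\[
n(\varepsilon)\geq\frac1{\varepsilon^2}\Big(\frac c\varepsilon+\frac{c\,d^{1/4}}{\sqrt\varepsilon}\Big)^d,
\]
and the Euclidean norm satisfies the reverse inequality with $C$ in place of $c$. Every distance has $n(\varepsilon)\geq\varepsilon^{-2}(c/\varepsilon)^d$, and $\rho_N$ has $n(\varepsilon)\leq\varepsilon^{-2}(C/\varepsilon)^d$.
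\end{cor}

\subsection{Geometric interpretation}
Let $\varphi$ be the angle between $x$ and $y$, and let $t=\log(|y|/|x|)$. The law of cosines gives
\begin{equation}\label{eq:polar}
1-\rho_N(x,y)^2=\frac{\cos^2(\varphi/2)}{\cosh^2(t/2)}.
\end{equation}
A ball of $\rho_N$ is therefore symmetric in $t$, and its widest angular section lies on the sphere through its center. The widest angular section of a Euclidean ball of radius $r<|x|$ lies on the smaller sphere of radius $(|x|^2-r^2)^{1/2}$. In high dimension the sections near the widest one carry nearly all the volume, which explains the inward pull. The cosine distance has no such pull, but it ignores lengths and so cannot learn a target that depends on them.

\section{Application to other distributions}\label{sec:other}

\subsection{Normalized distances after a change of variables}
Theorem \ref{thm:nor} transfers to Lipschitz images of the Gaussian.

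\begin{prop}\label{prop:map}
Let $\Psi:\R^d\to\R^d$ be $1$-Lipschitz and one-to-one outside a null set, and let $\mu$ be the image of $\gamma$ under $\Psi$. For the metric $\rho_N(\Psi^{-1}x,\Psi^{-1}y)$, the $k$-nearest neighbor rule satisfies $\Err\leq C(k^{-1/2}+s)$.
\end{prop}

By Caffarelli's contraction theorem \cite{Caf}, such a map exists for every density $e^{-V}$ on $\R^d$ with $\nabla^2V\succeq I$. For the uniform distribution on $[0,1]^d$, we may apply the normal distribution function $\Phi$ to each coordinate. In that case Theorem \ref{thm:all} shows that the bound is optimal.

\subsection{The Euclidean distance on the cube}
Inside the cube there is no density gradient to pull the neighbors. The boundary has a stronger effect, however, and it changes the exponent.

\begin{thm}\label{thm:cube}
Let $\mu$ be uniform on $[0,1]^d$, let $d\to\infty$, and let $n$ and $k$ depend arbitrarily on $d$. The Euclidean $k$-nearest neighbor rule has $\Err\to0$ if and only if $k\to\infty$ and $d^{1/3}s\to0$.
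\end{thm}

In comparison, the metric of Proposition \ref{prop:map} has $\Err\to0$ as soon as $k\to\infty$ and $s\to0$.

\section{Related Work}\label{sec:rel}

\subsection{Rates and dimension dependence}
For Lipschitz targets, the rate $n^{-1/(d+2)}$ is classical \cite{GKKW}, and unbounded supports are treated in \cite{GKM}. Chaudhuri and Dasgupta \cite{CD} analyze the rule through averages over balls of fixed probability, a viewpoint that we also use. On the cube, \cite[Theorem 19.3]{SSBD} bounds the risk of the $1$-nearest neighbor rule by twice the Bayes risk plus $4\sqrt d\,n^{-1/(d+1)}$. The accompanying lower bound is exponential and uses a specially constructed input distribution; see also \cite{GKK}. For Gaussian and similar inputs, Pestov \cite{Pestov} observes that exponentially many points are necessary.

For smooth problems in fixed dimension, a bias of order $n^{-2/d}$ that involves derivatives of the density is well known \cite{FH,SV}. Noh et al.\ \cite{NZL} reduce it with a local metric fitted to the class densities. Our term $\sqrt d\,s^2$ has the same origin. What is new is its exact size at all $n$ and $d$, and the fact that no norm reduces it.

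\subsection{Distances in high dimension}
Minkowski and fractional distances have been compared through the concentration of distances and through experiments \cite{AHK,MAG}. The tendency of central points to be selected as neighbors is studied under the name of hubness \cite{RNI,Ang}. Rescaling distances to counter it is established practice \cite{Schnitzer}, and density normalization removes a similar drift from graph Laplacians in fixed dimension \cite{CL}. Thus neither the metric $\rho_N$ nor the idea of normalizing is ours. We are not aware of an earlier proof that a normalized distance has smaller sample complexity than every norm.

\section{Conclusions}\label{sec:concl}

For Gaussian inputs, the curse of dimensionality for nearest neighbor classification has two parts. An exponential factor is unavoidable for any vote among selected neighbors. A further factor $d^{d/4}$ is paid by every norm and is removed by normalization.

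Our lower bounds concern voting among neighbors, not arbitrary learning algorithms, and the distance is fixed before the target is chosen. The proof of Theorem \ref{thm:norm} uses convexity of the balls, so it does not cover fractional distances. We do not know whether it extends to all translation-invariant distances, or which norm is best on the cube.

\newpage
\begin{center}
\textbf{\Large Appendix}
\end{center}

\section{Lemmas and Proofs}

\subsection{Standard facts}
We use the following results.

\begin{enumerate}
\item[(F1)] Let $\nu$ be $N(z,\tau^2I)$ conditioned on a convex body. Then $\Var_\nu\psi\leq\tau^2\,\E_\nu|\nabla\psi|^2$ for smooth $\psi$ \cite{BL}. Also, $\nu(|g-\E_\nu g|>t)\leq2e^{-t^2/(2\tau^2)}$ for $1$-Lipschitz $g$ \cite{Led}. The measures $\gamma$ and $\nu$ are log-concave, and so are their linear images \cite{BL}.

\item[(F2)] A log-concave real random variable $W$ with positive variance has density at most $(\Var W)^{-1/2}$, and $\Pp(W\leq\E W)\geq1/e$ \cite[Section 5]{LV}.

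\item[(F3)] Let $X\sim\gamma$. Then $\gamma(A)\,\Pp(\dist(X,A)\geq t)\leq e^{-t^2/4}$ for every Borel set $A$ \cite{Led}. If $\psi$ is locally Lipschitz and square integrable, then $\Var\psi(X)\leq\E|\nabla\psi(X)|^2$. If $m:\R^d\to\R^d$ is locally Lipschitz with Jacobian $J$, and both have polynomial growth, then Gaussian integration by parts \cite{Bog} gives
\[
\E\langle X,m\rangle=\E\tr J,\qquad \E\big(\langle X,m\rangle-\tr J\big)^2\leq\E|m|^2+\E\|J\|_{\HS}^2 .
\]
\end{enumerate}

We need two simple additions. First, if the map $m$ in (F3) is odd, then
\begin{equation}\label{eq:odd}
\E|m|^2\leq\tfrac13\,\E\|J\|_{\HS}^2+\tfrac23\,\|\E J\|_{\HS}^2 .
\end{equation}
Indeed, the Hermite expansion $m=m_1+m_3+\cdots$ has only odd degrees, while $\E\|J\|_{\HS}^2=\sum_jj\,\E|m_j|^2$ and $\E|m_1|^2=\|\E J\|_{\HS}^2$.

Second, if $\theta$ is uniform on the unit sphere and $\Sigma$ is positive semidefinite, then
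\begin{equation}\label{eq:PZ}
\Pp\Big(\theta^{\mathsf T}\Sigma\theta\geq\frac{\tr\Sigma}{2d}\Big)\geq\frac1{12}.
\end{equation}
This is the Paley--Zygmund inequality, because the mean is $\tr\Sigma/d$ and the second moment is $((\tr\Sigma)^2+2\tr\Sigma^2)/(d(d+2))\leq3(\tr\Sigma/d)^2$.

\subsection{From the risk to a single neighbor}
Let $Y$ be chosen uniformly from the $k$ selected points. When the prediction differs from the Bayes prediction, $|\eta(X)-\frac12|$ is at most the distance from $\eta(X)$ to the average selected label. Given the points, this average has variance at most $1/(4k)$. Therefore
\begin{equation}\label{eq:plug}
\Err\leq k^{-1/2}+2\sup_\eta\E|\eta(Y)-\eta(X)|.
\end{equation}
The next lemma is a converse.

\begin{lem}\label{lem:conv}
For every $\mu$ and every selection rule, $\Err\geq ck^{-1/2}$. Moreover, for every $1$-Lipschitz $g:\R^d\to\R$ and all $q,\delta\in(0,1]$,
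\[
\Pp\big(|g(Y)-g(X)|>\delta\big)\leq q+\frac{C\,\Err}{q^2\delta}.
\]
\end{lem}

\begin{proof}
If $\eta\equiv\frac12$, the vote is $0$ with probability at least $\frac14$. If $\eta\equiv\frac12+t$ with $t=1/(16\sqrt k)$, Pinsker's inequality shows that this probability changes by at most $t\sqrt{2k}<\frac18$. Hence $\Err\geq t/4$.

For the second claim, put $w=\delta/2$ and $\tau=q/16$. Let $\Pi$ be an independent Poisson process of rate $1/w$ on $\R$, and consider the random target
\[
\eta(x)=\tfrac12+\tfrac14\big(\tau w-\min\{w,\dist(g(x),\Pi)\}\big).
\]
It is $1$-Lipschitz with values in $[\frac14,\frac34]$. Condition on the points and on $I$. Call $j\in I$ \emph{far} if $|g(X_j)-g(X)|>2w$. Let $f$ be the fraction of $I$ that is far, and suppose that $f\geq q$.

Let $E_1$ be the event that $\dist(g(X),\Pi)\leq\tau w/2$. It has probability $1-e^{-\tau}\geq\tau/2$, and it implies $2\eta(X)-1\geq\tau w/4$. Let $f'$ be the fraction of $j\in I$ that are far and satisfy $\dist(g(X_j),\Pi)\geq w$. Since $0\leq f'\leq f$ and $\E f'=e^{-2}f$, the event $E_2=\{f'\geq f/16\}$ has probability at least $e^{-2}-\frac1{16}>\frac1{16}$. The two events depend on disjoint parts of $\R$, so they are independent. On $E_2$, the average of $\eta(X_j)$ over $I$ is at most $\frac12+\frac w4(\tau-f')\leq\frac12$.

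Now also fix $\Pi$ in $E_1\cap E_2$, and let $W=\sum_{j\in I}(Z_j-\eta(X_j))$. Its variance $v$ is at least $\frac3{16}$, so $\E W^4\leq3v^2+v\leq9v^2$. By the Cauchy--Schwarz and H\"older inequalities,
\[
\Pp(W<0)\geq\frac{(\E|W|)^2}{4v}\geq\frac{v^2}{4\,\E W^4}\geq\frac1{36}.
\]
When $W<0$ the vote is $0$, whereas the Bayes prediction is $1$. Averaging over $\Pi$ and the points gives $\Err\geq c\,\tau^2w\,\Pp(f\geq q)$. The probability in the statement equals $\E f\leq q+\Pp(f\geq q)$.
\end{proof}

Suppose now that $\rho(x,X_1)$ has a continuous distribution for almost every $x$. This holds for all the norms and normalized metrics that we consider. For $a\in(0,1)$, let $Q_a$ be the law of the following pair: $X\sim\mu$, and $Y$ has law $\mu$ conditioned on the $\rho$-ball around $X$ of measure $a$.

\begin{lem}\label{lem:balls}
Let $P$ be the law of $(X,Y)$ for the $k$-nearest neighbor rule.
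\begin{enumerate}
\item[(a)] If $k<n$, then $P=\E\,Q_A$ for a random variable $A\in(0,1)$ with $\E A^{1/d}\leq2s$ and $\E A^{2/d}\leq2s^2$.
\item[(b)] If $a=k/(2n)$, then $Q_a\leq4P$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $U_j$ be the measure of the ball around $X$ of radius $\rho(X,X_j)$. These variables are uniform on $(0,1)$, independent of each other and of $X$. Let $A$ be the $(k+1)$-st smallest. Given $X$ and $A$, the $k$ neighbors in random order are independent draws from $\mu$ conditioned on the ball of measure $A$. Since $\E A=(k+1)/(n+1)\leq2k/n$, Jensen's inequality gives (a).

If the ball around $x$ through $y$ has measure $u$, then the density of $P$ with respect to $\mu\otimes\mu$ at $(x,y)$ is $\frac nk\Pp(\mathrm{Bin}(n-1,u)<k)$. For $u\leq a$, Markov's inequality shows that this is at least $n/(2k)=1/(4a)$. This gives (b).
\end{proof}

Fix $q_0=10^{-6}$. We call a law of $(X,Y)$ \emph{$\delta$-close} if $|g(Y)-g(X)|>\delta$ has probability at most $q_0$ for each $1$-Lipschitz $g:\R^d\to\R$. Apply Lemma \ref{lem:conv} with $q=q_0/8$, followed by Lemma \ref{lem:balls}(b). We obtain an absolute constant $C_1$ with the following property:
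\begin{equation}\label{eq:close}
\begin{gathered}
\text{if }\delta=C_1\Err\leq1,\text{ then the law of }(X,Y)\text{ is }\delta\text{-close},\\
\text{and for a nearest neighbor rule so is }Q_{k/(2n)}.
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:all}]
The term $k^{-1/2}$ comes from Lemma \ref{lem:conv}. Since $s\leq1$, we may assume that $\delta=C_1\Err\leq1$. Put $h=Y-X$. Apply \eqref{eq:close} to $g=\langle\theta,\cdot\rangle$, average over unit vectors $\theta$, and use \eqref{eq:PZ} with $\Sigma=hh^{\mathsf T}$. This gives $\Pp(|h|^2>2d\delta^2)\leq12q_0\leq\frac12$. A Euclidean ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Hence
\[
\frac12\leq\frac1k\sum_{j=1}^n\Pp\big(|X_j-X|^2\leq2d\delta^2\big)\leq\frac nk\,(4\pi e\delta^2)^{d/2},
\]
and so $s\leq C\delta$.
\end{proof}

\subsection{The lower bound for norms}
Let $\mu=\gamma$, and let $K$ be the unit ball of a norm. For $x\in\R^d$ and $r>0$, let $\nu_{x,r}$ be the law on $rK$ with density proportional to $e^{-|x+h|^2/2}$. Thus, if $h\sim\nu_{x,r}$, then $x+h$ has law $\gamma$ conditioned on $x+rK$. We define
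\[
m(x,r)=\E h,\qquad\Gamma(x,r)=\Cov h,\qquad\ell(x,r)^2=\E|h|^2=|m|^2+\tr\Gamma,
\]
and $F(x,r)=\log\gamma(x+rK)$. Let $r_a(x)$ be the radius with $F(x,r_a(x))=\log a$. Since $K=-K$, the function $m$ is odd in $x$, while $\ell$ and $r_a$ are even. We write $\partial=r\,\partial/\partial r$.

\begin{lem}\label{lem:der}
For all $x$ and $r$, the following hold.
\begin{enumerate}
\item[(a)] $0\preceq\Gamma\preceq I$, and the Jacobian of $m$ in $x$ is $-\Gamma$.
\item[(b)] $|\nabla_x\ell|\leq1$ and $\ell\leq|x|+\sqrt d$.
\item[(c)] $|\partial m|$ and $|\partial\ell|$ are at most $4|x|+3\sqrt d$.
\item[(d)] $|\nabla_xF|\leq|x|$ and $\partial F=d-\langle x,m\rangle-\ell^2$. Moreover, $F$ is concave in $r$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $h=ru$. The density of $u$ on the fixed compact set $K$ is proportional to $\exp(-r\langle x,u\rangle-r^2|u|^2/2)$, so we may differentiate under the integral. Let $S=\langle x,h\rangle+|h|^2$. For a homogeneous polynomial $\psi(h)$ of degree $j$ we obtain
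\[
\nabla_x\E\psi=-\Cov(\psi,h),\qquad\partial\,\E\psi=j\,\E\psi-\Cov(\psi,S).
\]
By (F1) we have $\Gamma\preceq I$, $\Var|h|^2\leq4\ell^2$ and $\Var S\leq(|x|+2\ell)^2$.

Part (a) follows, and so does $|\nabla_x\ell^2|\leq2\ell$. Since $m(0,r)=0$, we have $\ell(0,r)^2\leq d$, which gives (b). Next, $|\partial m|\leq|x|+3\ell$ and $|\partial\ell^2|\leq2\ell^2+2\ell(|x|+2\ell)$. Together with (b), these give (c).

Finally, $F=d\log r+\log\int_Ke^{-|x+ru|^2/2}\,du-\frac d2\log2\pi$. Hence $\partial F=d-\E S$ and $\nabla_xF=-(x+m)$. The map $x\mapsto x+m$ vanishes at $0$ and has Jacobian $I-\Gamma$, so $|x+m|\leq|x|$. Concavity in $r$ follows from the log-concavity of $\gamma$ and the convexity of $K$.
\end{proof}

\begin{lem}\label{lem:main}
Let $a\in(0,1)$ and $0<\delta\leq1/100$. If $Q_a$ is $\delta$-close, then $\sqrt d\,a^{2/d}\leq C\delta$.
\end{lem}

\begin{proof}
We first use linear test functions to control the law of $h=Y-X$. We then show that the test function $|\cdot|$ detects an inward pull.

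\vspace{1mm}
\noindent\emph{Step 1: linear test functions.} In this step $r=r_a(x)$. Fix a unit vector $\theta$. By Markov's inequality, $\nu_{x,r}(|\langle\theta,h\rangle|\leq\delta)\geq\frac12$ for all $x$ outside a set of measure $2q_0$. For such $x$, the density bound in (F2) shows that $\langle\theta,h\rangle$ has standard deviation at most $4\delta$. Its median lies in $[-\delta,\delta]$, so its mean lies in $[-5\delta,5\delta]$. Thus, outside a set of measure $2q_0$ that depends on $\theta$,
\begin{equation}\label{eq:lin}
\theta^{\mathsf T}\Gamma\theta\leq16\delta^2,\qquad\theta^{\mathsf T}(\Gamma+mm^{\mathsf T})\theta\leq41\delta^2 .
\end{equation}
Averaging over $\theta$ and using \eqref{eq:PZ}, we get $\gamma(\ell^2>82\delta^2d)\leq24q_0$. Define the symmetric set
\[
\Omega=\big\{x:\ |x|\leq2\sqrt d,\ \ \ell(x,r_a(x))^2\leq82\delta^2d\big\}.
\]
Its measure is at least $\frac34-24q_0>\frac23$.

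The density of $\nu_{x,r_a(x)}$ is at most $(2\pi)^{-d/2}/a$, so its entropy is at least $\log a+\frac d2\log2\pi$. The Gaussian maximum entropy bound shows that this entropy is at most $\frac d2\log(2\pi e\tr\Gamma/d)$. Hence, for every $x$,
\begin{equation}\label{eq:ent}
\tr\Gamma(x,r_a(x))\geq d\,a^{2/d}/e .
\end{equation}
Taking $x\in\Omega$ gives $a^{1/d}\leq15\delta$. If $d\,a^{2/d}$ is at most an absolute constant $C_0$, then $\sqrt d\,a^{2/d}\leq15\sqrt{C_0}\,\delta$ and we are done. We may therefore assume that $d\,a^{2/d}$, and hence $d$, exceeds a large absolute constant.

\vspace{1mm}
\noindent\emph{Step 2: the radius varies slowly.} For $x\in\Omega$ we have $\ell(x,r_a(x))\leq\sqrt d/10$, so Lemma \ref{lem:der}(d) gives $\partial F(x,r_a(x))\geq d/2$. Let $x,x'\in\Omega$ with $r=r_a(x)\geq r'=r_a(x')$. Concavity in $r$ and the bound on $\nabla_xF$ give
\[
\frac d2\Big(1-\frac{r'}r\Big)\leq F(x,r)-F(x,r')=F(x',r')-F(x,r')\leq2\sqrt d\,|x-x'|.
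\]
Therefore
\begin{equation}\label{eq:slow}
1-r'/r\leq4|x-x'|/\sqrt d .
\end{equation}
Let $r_*$ be a median of $r_a(X)$ given $X\in\Omega$, and let $\Omega'=\{x\in\Omega:r_*/2\leq r_a(x)\leq2r_*\}$. Both $\Omega\cap\{r_a\leq r_*\}$ and $\Omega\cap\{r_a\geq r_*\}$ have measure at least $\frac13$. By \eqref{eq:slow}, each point of $\Omega\setminus\Omega'$ is at distance at least $\sqrt d/8$ from one of these sets. So (F3) gives $\gamma(\Omega\setminus\Omega')\leq6e^{-d/256}$. Also, $\Pp(|X|>2\sqrt d)\to0$ as $d\to\infty$. Since $d$ is large, $\gamma(\Omega')\geq1-10^{-4}$.

We have $-\log(1-t)\leq2t$ on $[0,\frac34]$. Thus \eqref{eq:slow} shows that $\log r_a$ is $(8/\sqrt d)$-Lipschitz on the symmetric set $\Omega'$. Extend it to $\R^d$ with the same Lipschitz constant, and take the even part of the extension. This gives an even function $\tilde r>0$ such that $\tilde r=r_a$ on $\Omega'$ and $\log\tilde r$ is $(8/\sqrt d)$-Lipschitz on $\R^d$.

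From now on $X\sim\gamma$, $h\sim\nu_{X,\tilde r(X)}$ and $Y=X+h$. This law agrees with $Q_a$ on the event $\{X\in\Omega'\}$. The functions $m$, $\Gamma$ and $\ell$ are now evaluated at $(x,\tilde r(x))$. Put $b(x)=24+32|x|/\sqrt d$, so that $\E b^4\leq C$. The map $m$ is odd and locally Lipschitz. By Lemma \ref{lem:der} and the chain rule, its Jacobian $J$ and the gradient of $\ell$ satisfy, almost everywhere,
\begin{equation}\label{eq:jac}
J=-\Gamma+R,\qquad\|R\|_{\HS}\leq b,\qquad|\tr R|\leq b,\qquad|\nabla\ell|\leq1+b,
\end{equation}
where $R=(\partial m)(\nabla\log\tilde r)^{\mathsf T}$. All these functions have polynomial growth, so (F3) applies.

\vspace{1mm}
\noindent\emph{Step 3: the mean displacement is smaller than the spread.} Let $T=\E\tr\Gamma$. Applying \eqref{eq:ent} on $\Omega'$ gives
\begin{equation}\label{eq:T}
T\geq d\,a^{2/d}/3 .
\end{equation}
In particular, $T$ exceeds a large absolute constant. By \eqref{eq:lin} and $\Gamma\preceq I$, every unit vector $\theta$ satisfies
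\[
\theta^{\mathsf T}(\E\Gamma)\theta\leq16\delta^2+2q_0+10^{-4}\leq\tfrac18 .
\]
Hence $\|\E\Gamma\|_{\HS}^2\leq T/8$. Also, $\E\|\Gamma\|_{\HS}^2\leq T$ because $0\preceq\Gamma\preceq I$. By \eqref{eq:jac}, it follows that $\|\E J\|_{\HS}^2\leq T/8+C\sqrt T$ and $\E\|J\|_{\HS}^2\leq T+C\sqrt T$. Inequality \eqref{eq:odd} now gives
\begin{equation}\label{eq:M}
\E|m|^2\leq\frac T3+\frac T{12}+C\sqrt T\leq\frac T2,\qquad\text{and so}\qquad\E\ell^2\leq\frac{3T}2 .
\end{equation}

\vspace{1mm}
\noindent\emph{Step 4: the inward pull.} Define
\[
\Delta(x)=\E\big[\,|Y|^2-|X|^2\bigm|X=x\big]=2\langle x,m\rangle+\ell^2 .
\]
By (F3), \eqref{eq:jac} and \eqref{eq:M},
\[
\E\Delta=2\,\E\tr J+\E\ell^2\leq-2T+C+\frac{3T}2\leq-\frac T3 .
\]
We next bound the norm $\|\Delta\|_2$ in $L^2(\gamma)$. By (F3) and the Cauchy--Schwarz inequality, $\Var(\ell^2)\leq4\,\E[\ell^2(1+b)^2]\leq C\|\ell^2\|_2$. It follows that $\|\ell^2\|_2\leq\E\ell^2+C$. We write
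\[
\Delta=(\ell^2-2\tr\Gamma)+2\tr R+2\big(\langle x,m\rangle-\tr J\big).
\]
The first term is at most $\ell^2$ in absolute value. The second has norm at most $C$, and the third has norm at most $C\sqrt T$ by (F3). Thus $\|\Delta\|_2\leq2T$. Since
\[
\frac T3\leq\E(-\Delta)\leq\frac T6+\|\Delta\|_2\;\Pp(\Delta\leq-T/6)^{1/2},
\]
we conclude that $\Pp(\Delta(X)\leq-T/6)\geq1/144$.

Given $X$, fact (F2) shows that $\langle X,h\rangle\leq\langle X,m\rangle$ with probability at least $1/e$. Also, $\E(|h|^2-\ell^2)^2\leq4\,\E\ell^2\leq6T$, so $|h|^2>\ell^2+T/12$ has probability at most $864/T$. Therefore, with probability at least
\[
\frac1{144e}-\frac{864}T-10^{-4}>q_0,
\]
we have both $X\in\Omega'$ and $|Y|^2-|X|^2=2\langle X,h\rangle+|h|^2\leq-T/12$. This event has the same probability under $Q_a$. On it, $|Y|\leq|X|\leq2\sqrt d$, and hence $|X|-|Y|\geq T/(48\sqrt d)$. Since $Q_a$ is $\delta$-close, we must have $T\leq48\sqrt d\,\delta$. Now \eqref{eq:T} completes the proof.
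\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Let $\delta=C_1\Err$. If $\delta>1/100$, there is nothing to prove. Otherwise \eqref{eq:close} and Lemma \ref{lem:main} apply with $a=k/(2n)$. Since $a^{2/d}\geq s^2/2$, they give $\sqrt d\,s^2\leq C\Err$. Theorem \ref{thm:all} supplies the other two terms.
\end{proof}

\subsection{The upper bounds}
Both upper bounds split the displacement into a radial part and an angular part.

\begin{lem}\label{lem:rot}
Let $X$ and $Y$ be nonzero random vectors with angle $\varphi$. Suppose that their joint law is invariant when the same orthogonal map is applied to both. Then every $1$-Lipschitz $\eta$ satisfies
\[
\E\big[\,|\eta(Y)-\eta(X)|\bigm||X|,|Y|,\varphi\big]\leq\big||Y|-|X|\big|+\frac{|X|\,\varphi}{\sqrt{d-1}} .
\]
\end{lem}

\begin{proof}
By mollification we may assume that $\eta$ is smooth. Under the conditioning, we can write $X=|X|\omega(0)$ and $Y=|Y|\omega(\varphi)$. Here $\omega(t)=e_1\cos t+e_2\sin t$, and $(e_1,e_2)$ is a uniformly random orthonormal pair. Replacing $Y$ by $|X|\omega(\varphi)$ changes $\eta$ by at most $||Y|-|X||$. Given $\omega(t)$, the vector $\omega'(t)$ is a uniform unit vector in a space of dimension $d-1$. Hence $\E|\frac{d}{dt}\eta(|X|\omega(t))|\leq|X|/\sqrt{d-1}$, and we integrate over $t\in[0,\varphi]$.
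\end{proof}

In the rest of the paper, $\sigma=a^{1/d}$, $B$ is the Euclidean unit ball, and $r_a$ refers to $K=B$.

\begin{lem}\label{lem:rad}
Let $\mu=\gamma$ and $\Lambda(x)=2\sigma e^{|x|^2/(2d)}(|x|+\sqrt d)$. Then $\min\{r_a(x),|x|+\sqrt d\}\leq\Lambda(x)$. Moreover, $V=|X|/\sqrt d$ satisfies $\E V^{-2}\leq3$ and
\[
\E\big[\Lambda(X)^2(1+V+V^{-1})\big]\leq C\sigma^2d .
\]
\end{lem}

\begin{proof}
Let $t=2\sigma e^{|x|^2/(2d)}$. The first claim is clear if $t\geq1$. If $t<1$, then symmetry of $B$, scaling, and $\gamma(\sqrt dB)\geq\frac12$ give
\[
\gamma(x+t\sqrt dB)\geq e^{-|x|^2/2}\,\gamma(t\sqrt dB)\geq e^{-|x|^2/2}\,t^d/2\geq a .
\]
So $r_a(x)\leq t\sqrt d\leq\Lambda(x)$. For the moments, note that $\Lambda(X)^2=4\sigma^2d\,e^{V^2}(1+V)^2$. On $\{V\leq1\}$ we use $\E V^{-2}=d/(d-2)\leq3$. On $\{V>1\}$ we use $\E e^{6V^2/5}=(1-\frac{12}{5d})^{-d/2}\leq C$, which holds for $d\geq3$.
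\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:euc}]
We may assume that $k<n$. By \eqref{eq:plug} and Lemma \ref{lem:balls}(a), it suffices to show that $\E|\eta(Y)-\eta(X)|\leq C(\sigma+\sqrt d\,\sigma^2)$ under each $Q_a$.

Condition on $X=x\neq0$. Let $h=Y-x$, and let $t$ be the cosine of the angle between $h$ and $x$. Since $\langle Y,x\rangle/|x|\leq|Y|\leq(|Y|^2+|x|^2)/(2|x|)$, we have
\[
\big||Y|-|x|\big|\leq|h|\,|t|+\frac{|h|^2}{2|x|}.
\]
Given $|h|$, the density of $t$ on $[-1,1]$ is proportional to $e^{-\kappa t}(1-t^2)^{(d-3)/2}$, where $\kappa=|x||h|$. The derivative of $t(1-t^2)^{(d-1)/2}e^{-\kappa t}$ integrates to zero, so
\[
d\cdot\E t^2=1-\kappa\,\E[t(1-t^2)]\leq1+\kappa(\E t^2)^{1/2}.
\]
Hence $(\E t^2)^{1/2}\leq d^{-1/2}+\kappa/d$.

Next, $|x|\varphi\leq\pi|h|$. Indeed, $|h|\geq|x|\sin\varphi$ if $\varphi\leq\pi/2$, and $|h|\geq|x|$ otherwise. Also, $\ell(x,r_a(x))\leq\Lambda(x)$ by Lemma \ref{lem:der}(b) and Lemma \ref{lem:rad}. Lemma \ref{lem:rot} now gives
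\[
\E|\eta(Y)-\eta(X)|\leq\E\Big[\frac{\Lambda}{\sqrt d}+\frac{V\Lambda^2}{\sqrt d}+\frac{\Lambda^2}{2V\sqrt d}+\frac{\pi\Lambda}{\sqrt{d-1}}\Big].
\]
By Lemma \ref{lem:rad}, this is at most $C(\sigma+\sqrt d\,\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nor}]
As before, it suffices to show that $\E|\eta(Y)-\eta(X)|\leq C\sigma$ under $Q_a$, which is now defined by $\rho_N$. Let $\beta\leq1$ be the $\rho_N$-radius of the ball of measure $a$ around $x\neq0$. It depends only on $|x|$. This ball contains $x+\beta|x|B$, so
\begin{equation}\label{eq:beta}
\beta|x|\leq\min\{r_a(x),|x|\}\leq\Lambda(x).
\end{equation}
By Lemma \ref{lem:rad} and the Cauchy--Schwarz inequality, $\Pp(\beta>\frac12)\leq2\,\E[\Lambda/|X|]\leq C\sigma$. Since $0\leq\eta\leq1$, it remains to treat points $x$ with $\beta\leq\frac12$.

Fix such an $x$, and let $t=\log(|Y|/|x|)$. By \eqref{eq:polar}, the ball is described by
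\[
\sin^2(\varphi/2)\leq v(t),\qquad\text{where }v(t)=\beta^2-(1-\beta^2)\sinh^2(t/2).
\]
In particular, $\varphi\leq\pi\beta$ and $|t|\leq\log3$. Under $\gamma$, length and direction are independent, and $\sin^2(\varphi/2)$ has the $\mathrm{Beta}(\alpha,\alpha)$ law with $\alpha=(d-1)/2\geq d/3$. Let $H$ be its distribution function. On the interval $\{v\geq0\}$, the conditional density of $t$ is
\[
p(t)\ \propto\ \exp\big(d\cdot t-|x|^2e^{2t}/2\big)\,H(v(t)).
\]
It vanishes at both endpoints of this interval.

The derivative of $(u(1-u))^\alpha$ is $\alpha(1-2u)(u(1-u))^{\alpha-1}$. Integrating over $[0,v]$ shows that, for $0<v\leq\beta^2\leq\frac14$,
\[
\frac{H'(v)}{H(v)}\geq\frac{\alpha(1-2v)}{v(1-v)}\geq\frac{d}{6\beta^2}.
\]
We also have $-tv'(t)=\frac12(1-\beta^2)\,t\sinh t\geq\frac38t^2$ and $t(e^{2t}-1)\geq0$. Consequently,
\[
-t\,(\log p)'(t)\geq\frac{d}{16\beta^2}\,t^2+(|x|^2-d)\,t .
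\]
By integration by parts, the left side has mean $1$. Put $y=(\E t^2)^{1/2}$ and $\zeta=\big||x|^2-d\big|/\sqrt d$. Then $\frac d{16\beta^2}y^2\leq1+\sqrt d\,\zeta y$, and therefore
\[
y\leq\frac{4\beta+16\beta^2\zeta}{\sqrt d}\leq\frac{\beta\,(4+8\zeta)}{\sqrt d}.
\]
Since $|t|\leq\log3$, we have $||Y|-|x||=|x|\,|e^t-1|\leq3|x||t|$. By Lemma \ref{lem:rot} and \eqref{eq:beta}, the points with $\beta\leq\frac12$ contribute at most
\[
\E\Big[\frac{3\Lambda\,(4+8\zeta)}{\sqrt d}+\frac{\pi\Lambda}{\sqrt{d-1}}\Big].
\]
Since $\E\zeta^2=2$ and $\E\Lambda^2\leq C\sigma^2d$, this is at most $C\sigma$.
\end{proof}

\subsection{Other distributions}

\begin{proof}[Proof of Proposition \ref{prop:map}]
The points $\Psi^{-1}X,\Psi^{-1}X_1,\ldots,\Psi^{-1}X_n$ are independent standard Gaussian vectors. Their class probability $\eta\circ\Psi$ is $1$-Lipschitz, so Theorem \ref{thm:nor} applies.
\end{proof}

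\begin{proof}[Proof of Theorem \ref{thm:cube}]
We prove two claims about $Q_a$, for any sequence $a=a_d$ with $\sigma=a^{1/d}\to0$.
\begin{enumerate}
\item[(A)] If $d\sigma^3\to0$, then $\sup_\eta\E|\eta(Y)-\eta(X)|\to0$.
\item[(B)] If $d\sigma^3$ is bounded away from $0$, then there are $1$-Lipschitz functions $g$ such that $|g(Y)-g(X)|\geq c(d\sigma^3)^{1/2}$ with probability tending to $1$.
\end{enumerate}
These claims imply the theorem. Suppose that $k\to\infty$ and $d^{1/3}s\to0$. In Lemma \ref{lem:balls}(a), we then have $d^{1/3}A^{1/d}\to0$ in probability. Since (A) holds for every sequence, \eqref{eq:plug} gives $\Err\to0$. Conversely, if $\Err\to0$, then Theorem \ref{thm:all} gives $k\to\infty$ and $s\to0$. If $d^{1/3}s$ stayed away from $0$ along a subsequence, then (B) with $a=k/(2n)$ would contradict \eqref{eq:close}.

\vspace{1mm}
\noindent\emph{Comparison with a product measure.} Let $d$ be large, and let $r$ be the radius of the ball of measure $a$ around $x\in[0,1]^d$. The volume bound for balls gives $r\geq c\sigma\sqrt d$. Some cube of side $\sigma$ with a vertex at $x$ lies in $[0,1]^d$, so $r\leq\sigma\sqrt d$.

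For $\tau\leq\frac12$, let $P_\tau(x,\cdot)$ be $N(x,\tau^2I)$ conditioned on $[0,1]^d$, and write $h=Y-x$. Under this law the variables $h_i/\tau$ are independent. Each is a standard normal conditioned on an interval that contains $[0,1]$ or $[-1,0]$, and such an interval has probability at least $\frac13$. Thus $M(\tau)=\E|h|^2$ satisfies
\[
c\tau^2d\leq M(\tau)\leq3\tau^2d,\qquad\tau M'(\tau)=\tau^{-2}\Var|h|^2\leq9\tau^2d .
\]
Put $\overline M(\tau)=M(\tau)+6\tau^2\sqrt d$. There is a geometric grid $\mathcal G\subset[c\sigma,C\sigma]$ with ratio $1+d^{-1/2}$ such that, for every $x$, we have $\overline M\leq r^2$ at its first point and $\overline M>r^2$ at its last point. It has $O(\sqrt d)$ points. Let $\tau=\tau(x)$ be the largest grid point with $\overline M(\tau)\leq r^2$. The bound on $M'$ gives $M(\tau)\geq r^2-C\tau^2\sqrt d$. By Chebyshev's inequality, $P_\tau(x,\cdot)$ gives probability at least $\frac34$ to the shell $\{r^2-C\tau^2\sqrt d\leq|h|^2\leq r^2\}$.

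On the cube, write the density of $P_\tau(x,\cdot)$ as $p_0\exp((r^2-|h|^2)/(2\tau^2))$. It is at least $p_0$ on the ball and at most $p_0e^{C\sqrt d}$ on the shell. Hence $\frac34\leq a\,p_0e^{C\sqrt d}$. The conditional law $Q_a(x,\cdot)$ of $Y$ has density $1/a$ on the ball, so
\begin{equation}\label{eq:dom}
Q_a(x,\cdot)\leq e^{C\sqrt d}\,P_{\tau(x)}(x,\cdot).
\end{equation}

\vspace{1mm}
\noindent\emph{Proof of (A).} Write $P_\tau\eta(x)$ for the mean of $\eta$ under $P_\tau(x,\cdot)$. Fix $\varepsilon>0$. By \eqref{eq:dom} and (F1),
\[
Q_a\big(|\eta(Y)-P_{\tau(X)}\eta(X)|>\varepsilon\big)\leq2\exp\big(C\sqrt d-c\varepsilon^2/\sigma^2\big)\to0 .
\]
Since $\eta$ is bounded, it suffices to show that $\E\max_{\tau\in\mathcal G}|P_\tau\eta(X)-\eta(X)|^2\to0$ uniformly in $\eta$.

Let $\omega(t)=\dist(t,2\mathbb Z)$, applied to each coordinate. This map folds $\R^d$ onto the cube. Let $\widetilde P_\tau(x,\cdot)$ be the law of $\omega(x+\tau\xi)$ with $\xi\sim\gamma$. The function $G=\eta\circ\omega$ is $1$-Lipschitz, and it is even and $2$-periodic in each coordinate. Let $U$ be uniform on $(\R/2\mathbb Z)^d$. By symmetry and translation invariance,
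\[
\E|\widetilde P_\tau\eta(X)-\eta(X)|^2\leq\E|G(U+\tau\xi)-G(U)|^2\leq\tau^2\,\E\langle\xi,\nabla G(U)\rangle^2\leq\tau^2 .
\]
The sum of these bounds over $\mathcal G$ is $O(\sqrt d\,\sigma^2)$, which tends to $0$.

We couple $P_\tau(x,\cdot)$ and $\widetilde P_\tau(x,\cdot)$ one coordinate at a time. If $x_i+\tau\xi_i\in[0,1]$, both use this value. Otherwise we draw the coordinate of $P_\tau$ afresh. Let $b(t)=\min\{t,1-t\}$. The second case requires $\tau|\xi_i|>b(x_i)$, so the mean squared difference in coordinate $i$ is at most $C\tau^2e^{-b(x_i)^2/(4\tau^2)}$. Therefore
\[
\E\max_{\tau\in\mathcal G}|P_\tau\eta(X)-\widetilde P_\tau\eta(X)|^2\leq C\sigma^2\sum_{i=1}^d\E e^{-c\,b(X_i)^2/\sigma^2}\leq Cd\sigma^3\to0 .
\]

\vspace{1mm}
\noindent\emph{Proof of (B).} Fix $\tau\in\mathcal G$, and let $X\sim\mu$ and $Y\sim P_\tau(X,\cdot)$. The coordinates of $Y$ are independent. Their common density $w_\tau$ is symmetric about $\frac12$ and satisfies
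\[
w_\tau(\tau t)=\int_0^{1/\tau}\frac{\Phi'(t-u)}{\Phi(u)-\Phi(u-1/\tau)}\,du .
\]
The denominator is at least $\frac13$. As $t$ and $\tau$ tend to $0$, dominated convergence gives the limit $\int_0^\infty\Phi'/\Phi=\log2<0.7$. So there is an absolute constant $\kappa>0$ such that, for large $d$, we have $w_\tau(y)\leq0.7$ whenever $b(y)\leq\kappa\sigma$ and $\tau\in\mathcal G$.

The number of $i$ with $b(Y_i)\leq\kappa\sigma$ is then binomial with mean at most $1.4\kappa\sigma d$. By Chernoff's bound, it exceeds $1.5\kappa\sigma d$ with probability at most $e^{-c\sigma d}$. By \eqref{eq:dom}, the same event has probability at most $|\mathcal G|\,e^{C\sqrt d-c\sigma d}$ under $Q_a$. This tends to $0$, because $\sigma d$ is at least a constant times $d^{2/3}$.

Let $D$ be the set of points $x$ of the cube that have at least $1.7\kappa\sigma d$ coordinates with $b(x_i)\leq0.9\kappa\sigma$. For $X$, this count is binomial with mean $1.8\kappa\sigma d$, so $\Pp(X\in D)\to1$. By the previous paragraph, with $Q_a$-probability tending to $1$, the point $Y$ differs from every point of $D$ by at least $0.1\kappa\sigma$ in at least $0.2\kappa\sigma d$ coordinates. The function $g=\dist(\cdot,D)$ therefore satisfies $g(X)=0$ and $g(Y)\geq c(d\sigma^3)^{1/2}$ with probability tending to $1$.
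\end{proof}

\end{document}
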